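# Does a Longer Window Help? The Exact Prediction Error of Windowed Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Windowed Online Gradient Descent (WOGD) takes one gradient step per round on the average of the last $w$ losses. Its local regret bound improves as $w$ grows. We ask whether a longer window also lowers the error on the *next* sample. We answer this exactly for the output layer of a contractive simple recurrent neural network (SRNN) with $n$ uncorrelated hidden units, when $w$ and the inverse learning rate grow proportionally to $n$. In this limit, WOGD is dual to a queue whose customers have deadlines, and the steady-state error is an explicit functional of one busy period. For a large normalized learning rate $\mu$, the error is not monotone in $w$. It peaks where the window is about as long as the parameter vector. We find the whole profile of the peak in terms of the Airy function. At $w=n$, the mean squared error is asymptotic to $\Gamma(2/3)(\mu/6)^{1/3}$ times the noise variance, although the windowed loss and the local regret per round tend to zero.

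## I. Introduction

### A. Preliminaries

In online regression, a learner is scored on each sample before it trains on that sample. Vural, Ilhan, Yilmaz, Ergüt and Kozat [1] train SRNNs for this task with WOGD, which re-evaluates the gradients of the last $w$ losses at the current weights. They bound the local regret of [2] by a quantity of order $1/(\eta w)$ per round, where $\eta$ is the learning rate. They regard this dependence on $w$ as the main source of the algorithm's performance, and their experimental errors do fall as $w$ increases.

Local regret, however, is measured on the window, which consists almost entirely of samples that the learner has already fitted. Moreover, every sample receives the same total step size $\eta$ as in stochastic gradient descent (SGD), whatever the window. The regret bound therefore leaves open what the window does to the prediction error.

We compute this error. The difficulty is that consecutive updates share all but one of their samples, so the iterate is a long product of strongly dependent, noncommuting random matrices.

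### B. Prior Art and Comparison

For linear models, WOGD belongs to the family of data-reusing adaptive filters. Shin, Song and Sayed [3] analyze this family by energy conservation arguments, with the independence approximations customary in that field. We use no such approximation. Xiao and Honig [4] give a large-system analysis of windowed least squares, in which each window is solved exactly. The recent work [5] computes the risk of finitely many steps on a uniform window in a model with independent batch noises, where the variance is that of a scalar linear filter.

On a *fixed* data set, the error peak at the interpolation threshold is well understood [6], [7]. So are the dynamics of SGD with independently drawn or reshuffled batches [8], [9]. A moving window leads to a different exponent (Remark 2).

Batches that persist over time are covered by dynamical mean-field theory [10]–[12]. That theory applies to far more general losses than ours, but it describes the dynamics implicitly, through self-consistent equations for two-time kernels. To our knowledge, neither an explicit steady state for the sliding window nor its behavior at the threshold has been obtained.

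Several of our tools are classical. The operators in Section III-A are the Fock-space model of the free Poisson process [13], [14], with signs changed so that they generate a Markov process. The commutation of left and right actions is also standard in free probability. The area under a busy period of the M/M/1 queue has a Bessel transform [15], and its Brownian analogue has an Airy transform [16]. The new step is the reduction of the learning problem to these objects.

### C. Contributions

- We express the limiting learning curve of WOGD through a queue with deadlines. This gives the steady-state error for every window ratio and every normalized learning rate (Theorem 1).
- We show that this error is bounded uniformly in the learning rate at every window ratio $w/n\ne1$, and we find its limits (Theorem 2).
- We determine the peak near $w=n$, including its exponent, its constant and its profile. We also find the transient at $w=n$ (Theorem 3).

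### D. Organization of the Paper

Section II defines the model. Section III develops the duality and states the results. Section IV compares them with elementary special cases, and Section V concludes. The proofs are in the appendices.

## II. Model and Problem Definition

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $|A|$ for the length of an interval or the size of a finite set, and $x_+=\max(x,0)$.

We use the SRNN of [1],

$$\mathbf h_t=\tanh(\mathbf W\mathbf h_{t-1}+\mathbf U\mathbf x_t),\qquad \hat d_t=\boldsymbol\vartheta_t^{\top}\mathbf h_t ,$$

with $n$ hidden units and $n$ inputs. We fix $\mathbf W=\lambda\mathbf C$ and $\mathbf U=\lambda'\mathbf I$. Here $\mathbf C$ is the cyclic shift, as in cycle reservoirs [17], $\lambda\in[0,1)$ and $\lambda'\in(0,1)$.

The input coordinates $x_{t,i}$, $t\in\mathbb Z$, are i.i.d. with a fixed symmetric law on $[-1,1]$ that is not concentrated at zero. The state process is the stationary one. Its variance $v=\mathbb E h_{t,i}^2$ is positive and does not depend on $n$.

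The targets are $d_t=\boldsymbol\vartheta_*^{\top}\mathbf h_t+\xi_t$. The noise $\xi_t$ is i.i.d., centered and independent of the inputs, with variance $\sigma^2>0$. We train the output layer by

$$\boldsymbol\vartheta_{t+1}=\boldsymbol\vartheta_t-\eta\nabla L_{t,w}(\boldsymbol\vartheta_t),\qquad L_{t,w}(\boldsymbol\vartheta)=\frac1{2w}\sum_{s=t-w+1}^{t}(d_s-\boldsymbol\vartheta^{\top}\mathbf h_s)^2 . \tag{1}$$

This is the constant-rate rule that [1] uses for the hidden weights. We apply it, without projection, to the layer in which the model is linear. Training starts at $t=0$ with a full window. The initial error $\boldsymbol\vartheta_0-\boldsymbol\vartheta_*$ is independent of the inputs and the noise, and has second moment matrix $b^2\mathbf I/(vn)$.

We let $n\to\infty$ with

$$w/n\to\rho,\qquad \eta vn\to\mu,\qquad t/w\to T, \tag{2}$$

where $\rho,\mu,T\in(0,\infty)$, and we put $\gamma=\rho\mu$. We study the prediction error, twice the windowed loss, and the local regret per round:

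$$\mathcal E(T)=\lim\mathbb E(d_t-\hat d_t)^2,\qquad \mathcal L(T)=\lim 2\,\mathbb E L_{t,w}(\boldsymbol\vartheta_t),\qquad \mathcal R(T)=\lim\mathbb E\|\nabla L_{t,w}(\boldsymbol\vartheta_t)\|^2 .$$

Throughout, the limit (2) is taken first. The steady state is the subsequent limit $T\to\infty$, and limits in $\rho$ and $\mu$ are taken last.

## III. Performance Analysis

### A. Queueing Approach

A state of the queue is a finite list $\mathbf a=(a_1,\dots,a_k)$ of real numbers. These are the customers' *deadlines*, and $a_1$ is at the front. Let

$$\mathcal H=\bigoplus_{k\ge0}L^2(\mathbb R^k,\rho^k\,d\mathbf a).$$

Let $\Omega\in\mathcal H$ be the indicator of the empty list $\emptyset$, and let $\mathsf Q$ be the orthogonal projection onto $\Omega^\perp$. For a bounded interval $A$, define

$$(\mathsf H(A)\psi)(\mathbf a)=\int_A[\psi(\mathbf a)-\psi(a,\mathbf a)]\,da+\frac{\mathbb 1\{k\ge1,\ a_1\in A\}}{\rho}\,[\psi(\mathbf a)-\psi(a_2,\dots,a_k)]. \tag{3}$$

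This operator is self-adjoint, with quadratic form

$$\sum_k\rho^k\int\!\!\int_A[\psi(a,\mathbf a)-\psi(\mathbf a)]^2\,da\,d\mathbf a .$$

Hence $0\le\mathsf H(A)\le2|A|+2/\rho$.

Put $I_u=[u,u+1)$. Then $-\gamma\mathsf H(I_u)$ is the generator, at time $u$, of the following *one-ended queue*:

- Customers join at the front at rate $\gamma$, with a deadline uniform in $I_u$.
- The front customer leaves at rate $\mu$, provided that its deadline lies in $I_u$.

A customer whose deadline has passed never leaves, and the queue then never empties again. Queue time runs backwards through the data, in units of one window. A customer represents a sample, and its deadline is the age of that sample.

For the queue started from $\mathbf a$ at time $0$, let $\chi_T(\mathbf a)$ be the probability that it is empty at time $T$. Let $\psi_T(\mathbf a)$ be the probability that it is empty at some time in $[0,T]$.

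**Lemma 1.** *The three limits in Section II exist. With $\mathsf H_0=\mathsf H(I_0)$,*

$$\begin{aligned}
\mathcal E(T)&=b^2\|\chi_T\|^2+\sigma^2\|\psi_T\|^2,\\
\mathcal L(T)&=b^2\langle\chi_T,\mathsf H_0\chi_T\rangle+\sigma^2\langle\psi_T,\mathsf H_0\psi_T\rangle,\\
\mathcal R(T)&=vb^2\|\mathsf H_0\chi_T\|^2+v\sigma^2\|\mathsf Q\mathsf H_0\psi_T\|^2 .
\end{aligned}$$

*Proof.* See Appendix C. ∎

### B. The Two-Ended Queue

Lemma 1 involves squares of probabilities. We turn them into single probabilities by opening the other end of the list. In the *two-ended queue*, the front and the back each receive and serve customers by the rules above, with independent clocks. We say that the queue *switches at time $u$* if it is two-ended before $u$ and one-ended afterwards.

**Lemma 2.** *For $0\le u\le u'$, the inner product $\langle\chi_u,\chi_{u'}\rangle$ is the probability that a queue which starts empty and switches at time $u$ is empty at time $u'$.*

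*Proof.* See Appendix D. ∎

The deadlines can now be integrated out. Consider a queue *without* deadlines that starts with one customer and switches at time $u\in[0,\infty]$. Write $\mathbb E_u$ for its expectation. Let $\tau$ be the first time it is empty, and let $S_1,S_2,\dots$ be the sojourn times of the customers in this busy period. Given the path, the probability that all of them would have met their deadlines is

$$\Pi=\mathbb 1\{\tau<\infty\}\prod_i(1-S_i)_+ .$$

Define

$$f_1=1-\mathbb E_0\Pi,\qquad f_2=1-\mathbb E_\infty\Pi,\qquad N=1+2\gamma\int_0^\infty\mathbb E_u[\Pi;\ \tau>u]\,du . \tag{4}$$

Thus $f_j>0$ is the probability that a busy period of the $j$-ended queue with deadlines never ends.

### C. Main Results

**Theorem 1.** *Let $\rho,\mu>0$. Then $\mathcal E(T)=b^2B(T)+\sigma^2M_T$, where $B(T)$ is the probability that the two-ended queue with deadlines, started empty, is empty at time $T$. The function $B$ decreases to zero, and $\int_0^\infty B=1/(2\gamma f_2)$. The function $M_T$ increases to*

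$$M(\rho,\mu)=\frac{f_1}{f_2}\,N<\infty . \tag{5}$$

*Moreover, $\mathcal L(\infty)=\sigma^2f_1$ and $\mathcal R(\infty)\le2(1+1/\rho)\,v\sigma^2f_1$.*

*Proof.* See Appendix E. ∎

We first evaluate (5) away from $w=n$.

**Theorem 2.** *For all $\mu>0$ and $\rho\neq1$,*

$$M(\rho,\mu)\le\frac{3\max(1,\rho)}{|1-\rho|}. \tag{6}$$

*For fixed $\rho$,*

$$\lim_{\mu\to\infty}M(\rho,\mu)=\begin{cases}2/(1-\rho),&\rho<1,\\ \rho/(\rho-1),&\rho>1.\end{cases}$$

*For fixed $\mu$, we have $M\to2/(1+e^{-\mu})$ as $\rho\to0$, and $M\to1$ as $\rho\to\infty$.*

*Proof.* See Appendix F. ∎

To describe the threshold, let $\operatorname{Ai}$ be the Airy function, and put

$$\kappa(x)=-\frac{\operatorname{Ai}'(x)}{\operatorname{Ai}(x)},\qquad g(\delta)=\kappa(\delta^2/4)-\frac\delta2 .$$

The function $g$ is positive, because $\kappa>0$ on $[0,\infty)$ and $\operatorname{Ai}'(x)^2-x\operatorname{Ai}(x)^2=\int_x^\infty\operatorname{Ai}^2>0$.

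**Theorem 3.** *Let $\mu\to\infty$ with $\mu^{1/3}(1-\rho)\to\delta\in\mathbb R$. Then $\mu^{1/3}f_1\to g(\delta)$, and*

$$\frac{M(\rho,\mu)}{\mu^{1/3}}\to\mathcal M(\delta)=\frac{g(\delta)}{2^{1/3}\,g(2^{1/3}\delta)}\cdot\frac{\int_z^\infty\operatorname{Ai}}{\operatorname{Ai}(z)},\qquad z=2^{-4/3}\delta^2 . \tag{7}$$

*Furthermore:*

1. *At $\rho=1$,*
$$\mathcal E(\infty)\sim\Gamma(2/3)\Big(\frac\mu6\Big)^{1/3}\sigma^2,\qquad \mathcal L(\infty)\sim\frac{\Gamma(2/3)}{\Gamma(1/3)}\Big(\frac3\mu\Big)^{1/3}\sigma^2 .$$
2. *We have $\sup_\rho M(\rho,\mu)\sim\mu^{1/3}\max_\delta\mathcal M(\delta)$. Every maximizer of $\mathcal M$ is positive, so the worst window is slightly shorter than $n$.*
3. *Let $-\alpha_1>-\alpha_2>\cdots$ be the zeros of $\operatorname{Ai}'$, and let $m=(2\mu)^{1/3}$. At $\rho=1$, for every $s>0$,*
$$m\,B(s/m)\to\sum_{j\ge1}\alpha_j^{-1}e^{-\alpha_js}.$$

*Proof.* See Appendix G. ∎

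**Remark 1.** These theorems answer our question in the negative. Fix a large $\mu$ and increase $\rho$. The steady-state error starts below $2\sigma^2$, reaches about $0.745\,\mu^{1/3}\sigma^2$ at $w=n$, and eventually falls to $\sigma^2$. Lengthening the window can therefore multiply the error by an arbitrarily large factor. Local regret does not detect this: at $w=n$ it is $O(\mu^{-1/3})$ per round.

**Remark 2.** Suppose that the same $w$ gradient steps are taken on a fixed square design, starting from $\boldsymbol\vartheta_*$. The excess error is then $\sigma^2$ times the integral of $(1-e^{-\mu x})^2/x$ against the Marchenko–Pastur law [6]. This is of order $\mu^{1/2}$, so sliding the window lowers the exponent from $1/2$ to $1/3$.

The queue gives an intuition for the new exponent. At critical load, an excursion to length $k$ lasts about $k^2/\mu$. Some customer then misses its deadline with probability about $k^3/\mu$, so only lengths up to order $\mu^{1/3}$ contribute.

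## IV. Comparison with Special Cases

We compare (5) with three regimes in which the answer can be anticipated directly. These comparisons are informal and are not used in the proofs.

### A. Short Windows

For $1\ll w\ll n$, the samples in a window are almost orthogonal. Each residual is multiplied by $e^{-\mu}$ while its sample stays in the window. WOGD then acts as normalized LMS with step $s=1-e^{-\mu}$. The classical error factor $2/(2-s)$ of that filter equals $2/(1+e^{-\mu})$, as in Theorem 2.

### B. Long Windows

Let $\rho\to\infty$ with $\gamma$ fixed. The weight error becomes a linear filter of the noise, with kernel $\mathbb 1_{[0,1]}*\gamma e^{-\gamma\,\cdot}$. This predicts $M-1\sim\rho^{-1}[1-(1-e^{-\gamma})/\gamma]$.

Put $c_j=\int_0^1(1-s)e^{-j\gamma s}ds$. To first order in $\mu$, only busy periods with one customer contribute to (4). They give

$$f_1\approx1-\mu c_1,\qquad f_2\approx1-2\mu c_2,\qquad N\approx1+2\mu(c_1-c_2).$$

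Hence $M-1\approx\mu c_1$, which is the predicted value.

### C. Large Learning Rates

For $\rho>1$ and $\mu\to\infty$, WOGD follows the least-squares solution of its window. The error factor of that solution is $\rho/(\rho-1)$ [7], again as in Theorem 2.

## V. Conclusion

We computed the high-dimensional prediction error of WOGD for the output layer of a contractive SRNN. At large learning rates, the error has a peak of height $\mu^{1/3}$ and relative width $\mu^{-1/3}$ near $w=n$, with the profile (7). The local regret tends to zero there, so it cannot serve by itself as a criterion for choosing the window.

Our results concern uncorrelated hidden units and learning rates of order $1/n$. They do not cover training of the hidden weights. They also do not cover a learning rate independent of $n$, for which they suggest a peak of order $n^{1/3}$.

## Appendix A: Preliminaries for the Proofs

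Put $\mathbf z_s=\mathbf h_s/\sqrt v$. For the prediction time $t$ and a bounded interval $A$, let

$$\mathbf H(A)=\frac1w\sum_{s:\,(t-s)/w\in A}\mathbf z_s\mathbf z_s^{\top}.$$

Let $NC(m)$ be the set of noncrossing partitions of $\{1,\dots,m\}$. Given intervals $A_1,\dots,A_m$ and $\pi\in NC(m)$, put

$$\omega(\pi)=\prod_{V\in\pi}\rho^{1-|V|}\Big|\bigcap_{j\in V}A_j\Big| .$$

The one-ended queue has bounded jump rates, so its transition operator from time $0$ to time $T$ is

$$\mathsf P_T=\sum_{m\ge0}(-\gamma)^m\int_{0<u_1<\dots<u_m<T}\mathsf H(I_{u_1})\cdots\mathsf H(I_{u_m})\,d\mathbf u . \tag{8}$$

The series converges on $\mathcal H$ and on bounded functions. We have $\chi_T=\mathsf P_T\Omega$. Replacing each $\mathsf H$ by $\mathsf Q\mathsf H$ makes $\emptyset$ absorbing, and gives $\psi_T$ in place of $\chi_T$.

Without deadlines, the length of the one-ended queue is a birth–death chain with rates $\gamma$ and $\mu$. The length of the two-ended queue is the same chain at double speed. Let $Y$ be the integral of the length over $[0,\tau]$. If $\tau<\infty$, then $Y=\sum_iS_i$, and otherwise $Y=\infty$. Therefore

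$$(1-Y)_+\le\Pi\le e^{-Y}. \tag{9}$$

For $p>0$ and $\theta\ge0$, let $y_k(p,\theta)$ be the expectation of $e^{-pY-\theta\tau}$ for the single-speed chain started at length $k$.

## Appendix B: Auxiliary Propositions

**Proposition 1.** *Fix a bounded interval $A_*$. In the limit (2):*

1. *$\limsup\mathbb E\,e^{C\|\mathbf H(A_*)\|}<\infty$ for every $C>0$.*
2. *Uniformly over intervals $A_1,\dots,A_m\subset A_*$,*
$$\frac1n\,\mathbb E\operatorname{tr}\mathbf H(A_1)\cdots\mathbf H(A_m)\to\sum_{\pi\in NC(m)}\omega(\pi).$$

*Proof.* 1) Let $\mathbf Z$ be the matrix whose $O(n)$ rows are the vectors $\mathbf z_s^\top$ occurring in $\mathbf H(A_*)$. For unit vectors $\mathbf a$ and $\mathbf c$, the variable $\mathbf a^\top\mathbf Z\mathbf c$ is centered by symmetry. Changing one input $x_{s,i}$ changes it by at most

$$2v^{-1/2}\sum_{k\ge0}\lambda^k|a_{s+k}c_{i+k}| ,$$

where $\mathbf a$ is extended by zero and coordinate indices are taken modulo $n$. By Young's inequality, the squares of these bounds sum to at most $4/(v(1-\lambda)^2)$.

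The bounded differences inequality and a union bound over nets of the two spheres give $\mathbb P(\|\mathbf Z\|^2>yn)\le e^{-cyn}$ for $y\ge y_0$. Here $c>0$ and $y_0$ do not depend on $n$. Since $\|\mathbf H(A_*)\|=\|\mathbf Z\|^2/w$, the claim follows.

2) Entries $z_{s,i}$ with different values of $s-i$ modulo $n$ depend on disjoint sets of inputs. So a joint cumulant vanishes unless all its entries lie on one such diagonal.

On one diagonal, a cumulant of order $r\ge2$ whose times span a range $D\ge1$ is at most $C_r\lambda^{D/(r-1)}$ in absolute value. To see this, restart the state from zero at the beginning of the largest gap between the times. The later entries become independent of the earlier ones, which makes the cumulant zero, and they change by $O(\lambda^{D/(r-1)})$.

The normalized trace has expectation

$$\frac1{nw^m}\sum_{i_1,\dots,i_m}\ \sum_{s_1,\dots,s_m}\mathbb E\prod_{j=1}^mz_{s_j,i_j}z_{s_j,i_{j+1}},$$

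where $i_{m+1}=i_1$ and $(t-s_j)/w\in A_j$. View the $2m$ factors as the edges of a cycle whose vertices are alternately coordinates and times. Expand the expectation into cumulants, over partitions $P$ of the edges. Partitions with a singleton contribute zero.

Fix $P$ and the time offsets between the edges within each block. The products of cumulants are absolutely summable over these offsets, uniformly in $n$. Offsets of size at least $n$ have total weight $o(1)$.

Glue together the edges in each block. Within a block, the coordinate offsets must equal the time offsets modulo $n$. Hence each vertex of the glued graph carries at most one free index. This graph is connected and has at most $m$ edges. The contribution of $P$ is therefore $O(1/n)$, unless $P$ is a pairing and the graph is a tree.

In the tree case, the two edges of the cycle at a leaf are paired and share an index. Their offset is thus zero, apart from negligible nonzero multiples of $n$. Removing the leaf and repeating shows that all offsets vanish, so every pair has cumulant $1$.

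As in the usual computation of Wishart moments [14], tree pairings correspond bijectively to the partitions $\pi\in NC(m)$ that they induce on the time vertices. The tree has $m+1-|\pi|$ coordinate vertices. Its contribution is

$$n^{m-|\pi|}\,w^{-m}\prod_{V\in\pi}\Big(w\Big|\bigcap_{j\in V}A_j\Big|+O(1)\Big)=\omega(\pi)+o(1).\qquad∎$$

**Proposition 2.** *We have*

$$\langle\Omega,\mathsf H(A_1)\cdots\mathsf H(A_m)\Omega\rangle=\sum_{\pi\in NC(m)}\omega(\pi).$$

*If $\mathsf Q$ is inserted between all consecutive factors, the sum is restricted to partitions in which $1$ and $m$ share a block.*

*Proof.* By (3), the $j$th factor is a sum of four moves:

- do nothing, with weight $|A_j|$;
- insert a customer $a$, with weight $-\mathbb 1_{A_j}(a)\,da$;
- keep the front customer, with weight $\rho^{-1}\mathbb 1_{A_j}(a_1)$;
- remove the front customer, with weight $-\rho^{-1}\mathbb 1_{A_j}(a_1)$.

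The left side is the total weight of the sequences of moves from $\emptyset$ to $\emptyset$. Group the indices $j$ by the customer that they act on, and let moves of the first kind be singletons. This is a bijection onto $NC(m)$. The signs cancel in pairs, and integrating the deadlines gives $\omega(\pi)$. The projections $\mathsf Q$ delete exactly the sequences that visit $\emptyset$ at an intermediate step. ∎

**Proposition 3.** *Let $\beta=2\mu\sqrt\rho/p$ and $\nu=(\mu+\gamma+\theta)/p$, and let $J$ denote the Bessel function of the first kind. Then*

$$y_k(p,\theta)=\rho^{-k/2}\,\frac{J_{\nu+k}(\beta)}{J_\nu(\beta)} . \tag{10}$$

*If $\Pi$ is replaced by $e^{-pY-\theta\tau}$ in (4), then $f_1$, $f_2$ and $N$ become, respectively,*

$$1-y_1(p,\theta),\qquad 1-y_1(\tfrac p2,\tfrac\theta2),\qquad \sum_{k\ge0}\rho^k\,y_k(\tfrac p2,\tfrac\theta2)\,y_k(p,\theta)<\infty . \tag{11}$$

*Proof.* Since $\nu\ge\beta$, we have $J_\nu(\beta)>0$. The right side of (10) equals $1$ at $k=0$ and decays faster than any exponential in $k$. By the Bessel recurrence, it solves

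$$\mu y_{k-1}+\gamma y_{k+1}=(\mu+\gamma+\theta+pk)\,y_k,\qquad k\ge1 .$$

Optional stopping now gives (10).

Doubling the speed halves $Y$ and $\tau$, so the first two expressions in (11) follow. For the third, let $G$ be the Green function of the double-speed chain, absorbed at $0$ and killed at rate $pk+\theta$ in state $k$. The Markov property at time $u$ gives

$$\int_0^\infty\mathbb E_u[e^{-pY-\theta\tau};\ \tau>u]\,du=\sum_{k\ge1}G(1,k)\,y_k(p,\theta).$$

Reversibility gives $\rho\,G(1,k)=\rho^kG(k,1)$. Absorption occurs from state $1$ at rate $2\mu$, so $2\mu G(k,1)=y_k(p/2,\theta/2)$. Hence $2\gamma G(1,k)=\rho^ky_k(p/2,\theta/2)$. The series converges by (10). ∎

## Appendix C: Proof of Lemma 1

Let $\mathbf e_t=\sqrt v\,(\boldsymbol\vartheta_t-\boldsymbol\vartheta_*)$. We treat the noise as an additional coordinate that is never updated. Put

$$\tilde{\mathbf z}_s=(-\xi_s/\sigma,\ \mathbf z_s),\qquad \tilde{\mathbf e}_t=(\sigma,\ \mathbf e_t).$$

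Let $\mathbf o$ be the unit vector of the new coordinate, and let $\mathbf Q=\mathbf I-\mathbf o\mathbf o^\top$. Define $\tilde{\mathbf H}(A)$ as $\mathbf H(A)$, with $\tilde{\mathbf z}_s$ in place of $\mathbf z_s$. With $\gamma_n=\eta vw\to\gamma$, the recursion (1) gives

$$\tilde{\mathbf e}_t=\prod_{j=1}^{t}\Big(\mathbf I-\frac{\gamma_n}w\,\mathbf Q\tilde{\mathbf H}(I_{j/w})\Big)\tilde{\mathbf e}_0 , \tag{12}$$

where the factor $j=1$ is leftmost. Also,

$$2L_{t,w}(\boldsymbol\vartheta_t)=\tilde{\mathbf e}_t^\top\tilde{\mathbf H}(I_0)\tilde{\mathbf e}_t,\qquad \|\nabla L_{t,w}(\boldsymbol\vartheta_t)\|^2=v\|\mathbf Q\tilde{\mathbf H}(I_0)\tilde{\mathbf e}_t\|^2 .$$

Insert (12) into these two forms and into $\|\tilde{\mathbf e}_t\|^2$. Write $\tilde{\mathbf e}_0=\sigma\mathbf o+(0,\mathbf e_0)$ and expand the products. The cross terms between the two summands are linear in the noise, so they have mean zero.

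The terms quadratic in $\mathbf e_0$ have means of the form $b^2n^{-1}\mathbb E\operatorname{tr}\prod_j\mathbf H(A_j)$. By Propositions 1 and 2, these converge to $b^2\langle\Omega,\prod_j\mathsf H(A_j)\Omega\rangle$.

For the terms quadratic in $\mathbf o$, averaging over the noise gives, for $m\ge2$,

$$\mathbb E\,\mathbf o^\top\tilde{\mathbf H}(A_1)\mathbf Q\cdots\mathbf Q\tilde{\mathbf H}(A_m)\mathbf o=\frac1w\,\mathbb E\operatorname{tr}\big[\mathbf H(A_1\cap A_m)\mathbf H(A_2)\cdots\mathbf H(A_{m-1})\big].$$

By Proposition 1, this converges to the sum of $\omega(\pi)$ over the partitions in which $1$ and $m$ share a block. By Proposition 2, that sum equals $\langle\Omega,\mathsf H(A_1)\mathsf Q\cdots\mathsf Q\mathsf H(A_m)\Omega\rangle$. For $m=1$, both limits are $|A_1|$.

The convergence is uniform in the intervals, and the limits are continuous in their endpoints. So the sums over $j$ converge to the integrals in (8). Let $A_*$ contain all the intervals involved. After averaging over the noise and $\mathbf e_0$, the terms of total order $m$ are bounded by $C^{m+2}(1+\|\mathbf H(A_*)\|)^{m+2}/m!$. Part 1 of Proposition 1 therefore allows us to pass to the limit term by term. This proves the formulas for $\mathcal L$ and $\mathcal R$, and shows that

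$$\sigma^2+\mathbb E\|\mathbf e_t\|^2\to b^2\|\chi_T\|^2+\sigma^2\|\psi_T\|^2 .$$

It remains to treat $\mathbb E(d_t-\hat d_t)^2=\sigma^2+\mathbb E(\mathbf z_t^\top\mathbf e_t)^2$. Let $k=\lceil n^{1/4}\rceil$. The bounds above show that each update has $L^2$ norm $O(1/n)$. Since $\|\mathbf z_t\|\le\sqrt{n/v}$, it follows that $\mathbf z_t^\top(\mathbf e_t-\mathbf e_{t-k})\to0$ in $L^2$.

Let $\mathbf z_t'$ be obtained by restarting the state from zero at time $t-k$. Then $\|\mathbf z_t-\mathbf z_t'\|\le\lambda^k\sqrt{n/v}\to0$. The vector $\mathbf z'_t$ is independent of $\mathbf e_{t-k}$ and has second moment matrix $(1+o(1))\mathbf I$. Hence $\mathbb E(\mathbf z_t^\top\mathbf e_t)^2=\mathbb E\|\mathbf e_t\|^2+o(1)$. ∎

## Appendix D: Proof of Lemma 2

Let $\mathsf H'(A')$ be the operator (3) acting at the back of the list. It is self-adjoint, and $\mathsf H'(A')\Omega=\mathsf H(A')\Omega$. We claim that $\mathsf H(A)$ and $\mathsf H'(A')$ commute.

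Write $\mathsf H(A)=\mathsf R+\mathsf D$ for the two terms of (3), and $\mathsf H'(A')=\mathsf R'+\mathsf D'$ likewise. The arrival parts $\mathsf R$ and $\mathsf R'$ commute. The departure parts commute at lists of length at least two, and both of their products vanish at $\emptyset$. At a list $(a)$, either order gives $\rho^{-2}\mathbb 1_{A\cap A'}(a)[\psi(a)-\psi(\emptyset)]$. The mixed commutators vanish at nonempty lists. At $\emptyset$ they cancel, since

$$([\mathsf R,\mathsf D']\psi)(\emptyset)=-\frac1\rho\int_{A\cap A'}[\psi(a)-\psi(\emptyset)]\,da=-([\mathsf D,\mathsf R']\psi)(\emptyset).$$

This proves the claim. By induction,

$$\mathsf H(A_1)\cdots\mathsf H(A_m)\Omega=\mathsf H'(A_m)\cdots\mathsf H'(A_1)\Omega .$$

Define $\mathsf P'_u$ by (8) with $\mathsf H'$ in place of $\mathsf H$. The last identity gives $\chi_u=(\mathsf P'_u)^*\Omega$, and so

$$\langle\chi_u,\chi_{u'}\rangle=(\mathsf P'_u\mathsf P_{u'}\Omega)(\emptyset).$$

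By commutation, $s\mapsto\mathsf P'_{\min(s,u)}\mathsf P_s$ solves the forward equation with generator $-\gamma[\mathsf H(I_s)+\mathbb 1\{s<u\}\mathsf H'(I_s)]$. It is therefore the transition operator of the queue that switches at time $u$. ∎

## Appendix E: Proof of Theorem 1

**The transient.** By Lemmas 1 and 2, $\mathcal E(T)$ has the stated form, with $B(T)=\|\chi_T\|^2$ and $M_T=\|\psi_T\|^2$.

A $j$-ended queue with deadlines that starts empty has a geometric number of idle periods, with mean $1/f_j$. Each has mean length $1/(j\gamma)$. Its expected total idle time is thus $1/(j\gamma f_j)$. In particular, $\int B=1/(2\gamma f_2)$.

Shifting all deadlines by $-T$ is unitary on $\mathcal H$. By (8), it maps $\chi_T$ to the solution of $\dot\varphi_T=-\gamma\mathsf H(I_{-T})\varphi_T$ with $\varphi_0=\Omega$. The same holds for $\psi_T$ with $\mathsf Q\mathsf H$ in place of $\mathsf H$. Hence

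$$\frac d{dT}\|\chi_T\|^2=-2\gamma\langle\chi_T,\mathsf H_0\chi_T\rangle,\qquad \frac d{dT}\|\psi_T\|^2=-2\gamma\langle\psi_T,\mathsf Q\mathsf H_0\psi_T\rangle . \tag{13}$$

Thus $B$ is nonincreasing. Being integrable, it tends to zero.

**The steady state.** The functions $\psi_T$ increase to $q$, the probability of ever being empty. So $M_T$ increases to $\|q\|^2$. The strong Markov property gives $\int_0^\infty\chi_u\,du=q/(\gamma f_1)$ pointwise.

Let $r(u)$ be the probability that a queue which starts empty and switches at time $u$ is empty at some time in $[u,\infty)$. By Tonelli's theorem and Lemma 2,

$$\frac{\|q\|^2}{(\gamma f_1)^2}=2\int_0^\infty\!\!\int_u^\infty\langle\chi_u,\chi_{u'}\rangle\,du'\,du=\frac2{\gamma f_1}\int_0^\infty r(u)\,du .$$

At time $u$, the queue is either empty or in a busy period that began at some time $s<u$. Therefore

$$r(u)=B(u)+2\gamma\int_0^uB(s)\,\mathbb E_{u-s}[\Pi;\ \tau>u-s]\,ds .$$

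Integrating gives $\int r=N/(2\gamma f_2)$, and hence $\|q\|^2=f_1N/f_2$. This is finite by (9) and (11).

**The windowed loss and the local regret.** We now know that $\psi_T\to q$ and $\chi_T\to0$ in $\mathcal H$. The right side of the second identity in (13) therefore converges. Its limit is zero, because $\|\psi_T\|$ is bounded. Since $q(\emptyset)=1$,

$$\langle q,\mathsf H_0q\rangle=(\mathsf H_0q)(\emptyset)=\int_0^1(1-q(a))\,da=f_1 .$$

Finally, $\|\mathsf Q\mathsf H_0q\|^2\le\|\mathsf H_0\|\,\langle q,\mathsf H_0q\rangle\le2(1+1/\rho)f_1$. Lemma 1 gives the remaining claims. ∎

## Appendix F: Proof of Theorem 2

Put $\bar\rho=\min(\rho,1/\rho)$. The chain started at $k$ reaches zero with probability $\min(1,\rho^{-k})$. This bounds $y_k(p,0)$, and is its limit as $p\downarrow0$. By (9) and (11),

$$1\le N\le\frac1{1-\bar\rho}.$$

Letting $p\downarrow0$ in (11) shows that the upper bound is the value of $N$ when $\Pi$ is replaced by $\mathbb 1\{\tau<\infty\}$. Moreover, (9) gives

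$$f_1\le\mathbb E_0\min(Y,1)\le3\,\mathbb E_0(1-e^{-Y/2})=3\,\mathbb E_\infty(1-e^{-Y})\le3f_2 .$$

This proves (6).

Next fix $\rho\ne1$, and rescale time so that the rates are $\rho$ and $1$. Then $\Pi$ becomes $\mathbb 1\{\tau<\infty\}\prod_i(1-S_i/\mu)_+$, which increases to $\mathbb 1\{\tau<\infty\}$ as $\mu\to\infty$. By monotone convergence, $N\to1/(1-\bar\rho)$.

If $\rho>1$, then $f_1$ and $f_2$ both tend to $1-1/\rho$. If $\rho<1$, then in the rescaled time $\mu(1-\Pi)$ converges to $Y$ and is dominated by it. The variable $Y$ is integrable, so $f_1/f_2\to\mathbb E_0Y/\mathbb E_\infty Y=2$. This gives the two limits in $\mu$.

Now fix $\mu$. As $\rho\to0$, a busy period has a single customer with probability tending to one. Thus $f_j\to(1-e^{-j\mu})/(j\mu)$, and $f_1/f_2\to2/(1+e^{-\mu})$. As $\rho\to\infty$, we have $1\ge f_j\ge1-1/\rho\to1$. In both cases $N\to1$. ∎

## Appendix G: Proof of Theorem 3

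**1) Asymptotics of the transform.** We use the transition asymptotics of Bessel functions [18, §§10.19(iii), 10.20]. If $\nu\to\infty$ and $(2/\nu)^{1/3}(\nu-\beta)\to x\in\mathbb R$, then

$$(\nu/2)^{1/3}J_\nu(\beta)\to\operatorname{Ai}(x),\qquad(\nu/2)^{2/3}J_\nu'(\beta)\to-\operatorname{Ai}'(x).$$

Fix $p>0$ and $\theta\ge0$, and put $c=\delta^2/4$. In (10), we have $(2/\nu)^{1/3}\sim(p/\mu)^{1/3}$ and $\nu-\beta=[\mu(1-\sqrt\rho)^2+\theta]/p$. Hence, if $k\mu^{-1/3}\to x$,

$$\rho^{k/2}y_k(p,\theta)\to F_p(x):=\frac{\operatorname{Ai}(p^{1/3}x+p^{-2/3}c)}{\operatorname{Ai}(p^{-2/3}c)} .$$

We also have $J_{\nu+1}=(\nu/\beta)J_\nu-J'_\nu$ and $\nu/\beta=1+O(\mu^{-2/3})$. These give

$$\mu^{1/3}(1-\sqrt\rho\,y_1)\to-F_p'(0)>0,\qquad \mu^{1/3}(1-y_1)\to-F_p'(0)-\frac\delta2 . \tag{14}$$

Each descent of the chain by one level accumulates at least as much area as the corresponding descent from $1$ to $0$. Hence $y_k\le y_1^k$. By (14), there is $c'>0$ such that $\rho^{k/2}y_k\le\exp(-c'k\mu^{-1/3})$ for all $k$ and all large $\mu$. Dominated convergence gives

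$$\mu^{-1/3}\sum_{k\ge0}\rho^k\,y_k(\tfrac p2,\tfrac\theta2)\,y_k(p,\theta)\to\int_0^\infty F_pF_{p/2}. \tag{15}$$

The limits in (14) and (15) do not depend on $\theta$, and they are continuous in $p$.

**2) Passing from the transform to $\Pi$.** Given $p>1$, choose $\theta>1$ such that $1-s\ge e^{-ps}$ on $[0,1/\theta]$. Then

$$2e^{-pY-\theta\tau}-e^{-pY}\le\Pi\le e^{-Y}. \tag{16}$$

Indeed, if $\tau\le1/\theta$, then every $S_i\le1/\theta$, and so $\Pi\ge e^{-pY}$. Otherwise the left side is not positive.

The quantities in (4) are affine and monotone in $\Pi$. We apply (11), (14) and (15) to both sides of (16), and then let $p\downarrow1$. This gives

$$\mu^{1/3}f_1\to g(\delta),\qquad \mu^{1/3}f_2\to2^{-1/3}g(2^{1/3}\delta),\qquad \mu^{-1/3}N\to\int_0^\infty F_1F_{1/2}. \tag{17}$$

**3) Evaluation of the integral.** Let $\phi(x)=\operatorname{Ai}(x+c)$ and $\varphi(x)=\operatorname{Ai}(2^{-1/3}(x+2c))$. Then

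$$\phi''=(x+c)\phi,\qquad \varphi''=(x/2+c)\varphi,\qquad \partial_c\phi=\phi',\qquad \partial_c\varphi=2\varphi' .$$

It follows that $\partial_c^2(\phi\varphi)=c\,\phi\varphi+2(\phi\varphi)''$. Thus $K(c)=\int_0^\infty\phi\varphi$ satisfies

$$\partial_c^2K=cK-2(\phi\varphi)'(0).$$

Direct differentiation shows that $\tilde K(c)=\frac12\phi(0)\int_0^\infty\varphi$ satisfies the same equation. So $K-\tilde K$ solves Airy's equation. For $c\ge0$, both $K$ and $\tilde K$ lie between $0$ and $\operatorname{Ai}(c)\int_0^\infty\varphi$, which is $o(\operatorname{Ai}(c))$ as $c\to\infty$. The only solution of Airy's equation that is $o(\operatorname{Ai})$ is zero. Hence $K=\tilde K$, and

$$\int_0^\infty F_1F_{1/2}=\frac12\int_0^\infty F_{1/2}=2^{-2/3}\,\frac{\int_z^\infty\operatorname{Ai}}{\operatorname{Ai}(z)},\qquad z=2^{2/3}c .$$

Together with (5) and (17), this proves (7). Statement 1 follows from

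$$\int_0^\infty\operatorname{Ai}=\frac13,\qquad \operatorname{Ai}(0)=\frac{3^{-2/3}}{\Gamma(2/3)},\qquad \operatorname{Ai}'(0)=-\frac{3^{-1/3}}{\Gamma(1/3)} .$$

**4) The worst window.** By (6), the quantity $\mu^{1/3}(1-\rho)$ stays bounded along any sequence on which $\mu^{-1/3}M$ is bounded away from zero. The same inequality gives $\mathcal M(\delta)\le3/|\delta|$, so $\mathcal M$ attains its maximum. Applying (7) along convergent subsequences gives the asymptotics of $\sup_\rho M$.

Put $a_1=-F_1'(0)$ and $a_2=-F'_{1/2}(0)$. By (17),

$$\mathcal M(\delta)=\Big(1+\frac{a_1-a_2}{a_2-\delta/2}\Big)\int_0^\infty F_1F_{1/2}.$$

Here $a_1$, $a_2$ and the integral are smooth even functions of $\delta$, and $a_2>|\delta|/2$. Moreover,

$$a_1-a_2=\int_0^\infty\big(F_1''F_{1/2}-F_1F_{1/2}''\big)=\frac12\int_0^\infty xF_1F_{1/2}\,dx>0 .$$

Hence $\mathcal M(\delta)>\mathcal M(-\delta)$ for $\delta>0$, and $\mathcal M'(0)>0$. This proves statement 2.

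**5) The transient.** Let $\rho=1$, so that $2\gamma=m^3$. Decomposing the two-ended queue into idle and busy periods gives, for $\zeta>0$,

$$\int_0^\infty e^{-\zeta s}\,m\,B(s/m)\,ds=\frac{m^2}{\zeta m+m^3\big(1-\mathbb E_\infty[e^{-\zeta m\tau}\Pi]\big)} .$$

Multiply (16) by $e^{-\zeta m\tau}$. Then repeat the derivation of (14), with $2\mu$ in place of $\mu$ and $\theta+\zeta m$ in place of $\theta$. This shows that $m(1-\mathbb E_\infty[e^{-\zeta m\tau}\Pi])\to\kappa(\zeta)$. The Laplace transform therefore converges to $1/\kappa(\zeta)$.

This limit is the Green function at $(0,0)$ of $-\partial_x^2+x+\zeta$ on $[0,\infty)$, with a Neumann condition at zero. The eigenfunctions of that operator are $\operatorname{Ai}(x-\alpha_j)$, with eigenvalues $\zeta+\alpha_j$ and squared norms $\alpha_j\operatorname{Ai}(-\alpha_j)^2$. Therefore

$$\frac1{\kappa(\zeta)}=\sum_{j\ge1}\frac1{\alpha_j(\zeta+\alpha_j)},$$

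which is the Laplace transform of $\sum_j\alpha_j^{-1}e^{-\alpha_js}$. The continuity theorem for Laplace transforms gives convergence of the integrals over bounded intervals. Since $B$ is monotone and the limit is continuous on $(0,\infty)$, the convergence is pointwise. ∎
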